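# Fairness over Time on Road Networks: An Approximation Scheme for Ambulance Location and Relocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of $m$ ambulances that cannot cover a region at once can still serve it fairly by changing position from day to day. Lodi, Olivier, Pesant and Sankaranarayanan formulated this problem with a daily efficiency floor and a limit of $r$ relocations per day. We give a polynomial-time approximation scheme for it, for bounded demands, on planar and minor-free road networks. With $(1+\varepsilon)m+O_\varepsilon(1)$ ambulances, the scheme respects the horizon, the response times, the efficiency floor and the relocation limit exactly. It matches the optimal share of the worst-served zone if that share lies in $[\varepsilon,1-\varepsilon]$, and loses at most $\varepsilon$ otherwise. The scheme rests on two structural results. A reserve of order $\sqrt m$ is sufficient, and sometimes necessary, for one relocation per day to be as good in the long run as unlimited relocation. A reserve of order $\varepsilon m$ brings the time needed for fairness down to $O_\varepsilon(m/r)$ days, however large the region, whereas without a reserve no such bound exists.

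## 1 Introduction

A covering location problem asks where to place a limited number of facilities so that the population is within reach of them. When there are too few facilities, any fixed placement leaves out the same people every day. Mobile facilities offer a remedy, since the lack of service can be passed around.

The location and relocation of ambulances has a long history (Daskin, 1983; Gendreau et al., 2001; Brotcorne et al., 2003). Lodi et al. (2021) brought *fairness over time* to it, in a framework later extended by Lodi et al. (2024). Every day must be efficient, few ambulances may move between consecutive days, and fairness is judged on average benefits. Lodi et al. (2021) determine the horizon needed for some simplicial allocation sets, observe that in general it can be impractically long, and call for fairness on a shorter time scale. Their exact algorithm often fails to close the optimality gap when less than half of the fleet may move. Three questions arise. How long does fairness take? What does the relocation limit cost? Can a provably fair schedule be found in polynomial time?

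Earlier guarantees concern parts of this problem. In the lottery model of Harris et al. (2017) and Anegg et al. (2020), a random placement covers each client with a prescribed probability. Their algorithms work in any metric, but they multiply the response time by a constant, and the model has neither a horizon nor relocations. For a single placement, Mustafa and Ray (2010) and Chan and Har-Peled (2012) obtained geometric approximation schemes by analyzing local search with separators. Chaplick et al. (2018) extended this method to maximum coverage, and Raman and Ray (2022) applied it to covering with demands. Cohen-Addad et al. (2019) and Browne and Chang (2026) treat shortest-path metrics of minor-free graphs. Rautenbach and Redl (2020) transform one dominating set of such a graph into another, with an overhead of the order of the square root of the number of vertices. We know of no approximation guarantee for the problem of Lodi et al. (2021).

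**Our Contributions.** We answer the three questions for networks that exclude a fixed minor, when each zone demands a bounded number of ambulances. Travel times may be asymmetric, and the benefit of a zone may decrease gradually with the response time.

Our main result is an approximation scheme (Theorem 17). The horizon $T$, the relocation limit $r$, the efficiency floor and a share for each zone are all part of the input. If $m$ ambulances can deliver these shares, the scheme delivers them with $(1+\varepsilon)m+O_\varepsilon(1)$ ambulances and with every other constraint intact. In the model of Lodi et al., only shares within $\varepsilon$ of $0$ or $1$ can suffer a loss, and that loss is at most $\varepsilon$.

Next, we determine the cost of the relocation limit. With $O(\sqrt m)$ spare ambulances, any efficient configuration can be turned into any other, one ambulance at a time, without an inefficient day (Theorem 11). With $o(\sqrt m)$ spare ambulances, the best share can fall from $1/2$ to $o(1)$ even if $0.99m$ ambulances may move daily (Example 12).

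Finally, we bound the horizon. The shares that $m$ ambulances achieve with unlimited time and unlimited relocation are delivered by the enlarged fleet, in the sense above, in *every* window of $C_\varepsilon m/r$ or more days (Theorem 15). If a fixed fraction of the fleet may move, this number of days is a constant. Without spare ambulances, a share close to $1$ may be attainable in the long run while some zone receives nothing for arbitrarily long (Example 14).

Section 2 sets up the model. Section 3 shows how to combine two allocations and derives a local search algorithm. Sections 4 and 5 treat the transition constraints and the time horizon. Section 6 assembles the approximation scheme, and Section 7 concludes.

## 2 Preliminaries

We fix positive integers $h$ and $\zeta$. Constants in $O(\cdot)$ depend only on them. For a nonnegative vector $x$, we write $|x|$ for the sum of its entries and $x(B)$ for the sum over a set $B$. A superscript $+$ denotes the positive part.

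**Definition 1 (Road network).** A *road network* is a strongly connected directed graph with positive rational travel times whose underlying undirected graph has no $K_h$ minor. A set $\mathcal B$ of vertices forms the *bases*. There are $n$ *zones*, located at vertices, and several zones may share a vertex. Each vertex $w$, and each zone located there, ranks the bases $b$ by $\operatorname{dist}(b,w)$, with ties broken by one fixed order on $\mathcal B$. A *ball* of zone $i$ is a set $B(i,R)=\{b\in\mathcal B:\operatorname{dist}(b,i)\le R\}$.

Planar networks correspond to $h=5$. Every ball of a zone is an initial segment of its ranking.

**Definition 2 (Benefit function).** A *configuration* is a vector $x\in\mathbb Z_{\ge0}^{\mathcal B}$, and $|x|$ is its *size*. A *clause* of zone $i$ is a condition $x(B(i,R))\ge d$ with a demand $d\in\{1,\dots,\zeta\}$. Each zone has a list of clauses with nonnegative rational weights summing to at most $1$. Its *benefit* $\tau_i(x)$ is the total weight of its satisfied clauses. A *threshold zone* has a single clause, of weight $1$.

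In the model of Lodi et al. (2021) all zones are threshold zones, and their Utrecht instance has $\zeta=4$. Benefits are nondecreasing in $x$. They do not change if $x$ is *capped*, that is, if entries above $\zeta$ are lowered to $\zeta$.

**Definition 3 (Feasible schedule).** Given a floor $F$, a configuration is *efficient* if $\sum_i\tau_i(x)\ge F$. Given a relocation limit $r$, a schedule $x(1),\dots,x(T)$ is *feasible with $m$ ambulances* if every $x(t)$ is efficient and of size at most $m$, and every night has at most $r$ arrivals:
$$\big|(x(t+1)-x(t))^+\big|\le r .$$
The *average benefit* of zone $i$ is $y_i=\frac1T\sum_t\tau_i(x(t))$.

We assume $1\le r\le m\le\zeta|\mathcal B|$. Larger values of $r$ and $m$ are of no use, and $r=0$ amounts to $T=1$.

**Remark 4.** Lodi et al. write the transition constraint as $\|x(t+1)-x(t)\|_1\le2r$. A schedule satisfying either version can be turned into one satisfying the other, with the same fleet and no smaller benefits. Given at most $r$ arrivals per night, leave each idle ambulance at a base until it is needed elsewhere. Conversely, suppose that the $\ell_1$ constraint holds. An ambulance that goes idle in night $a$ and returns in night $a'\ge a$ may instead change base in any night of $[a,a']$. An interval $I$ of nights contains at most $r|I|$ such intervals, so by Hall's theorem the moves can be scheduled with at most $r$ per night. Ambulances that are idle at the start or at the end wait at their first or last base.

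**Definition 5 (Lotteries and requirements).** A *lottery* is a probability distribution over efficient configurations of size at most $m$. Its average benefits are $y_i=\mathbb E\,\tau_i(x)$. A *requirement* consists of rational shares $p\in[0,1]^n$ and an integer $q\ge0$. A schedule or lottery *meets* it if $y_i\ge p_i$ for all but at most $q$ zones. For rational $\varepsilon\in(0,\frac12]$, it *$\varepsilon$-meets* the requirement if the same holds with $p_i$ replaced by
$$\hat p_i=\begin{cases}1&\text{if }p_i=1,\\ \min\{p_i,1-\varepsilon\}&\text{if $i$ is a threshold zone and }\varepsilon\le p_i<1,\\ p_i-\varepsilon&\text{otherwise.}\end{cases}$$

The main case is a single requirement with $q=0$. We always have $\hat p_i\ge p_i-\varepsilon$, and $\hat p_i=p_i$ for a threshold zone with $p_i\in[\varepsilon,1-\varepsilon]$. A random day of a feasible schedule is a lottery. Lotteries thus relax both the horizon and the transition constraints, as does the continuous master problem of Lodi et al.

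We use two facts about a $K_h$-minor-free graph on $\nu$ vertices, with a constant $c=c(h)\ge1$.

- **(S1)** One can find in polynomial time at most $c\sqrt\nu$ vertices whose removal leaves components of at most $2\nu/3$ vertices (Alon et al., 1990).
- **(S2)** For every $k\ge1$, there are at most $c\nu/\sqrt k$ vertices whose removal leaves components of at most $k$ vertices. This follows from (S1) by the recursion of Lipton and Tarjan (1980).

The network enters our arguments only through the next lemma. Its proof is the standard contraction of Voronoi cells, used for example by Cohen-Addad et al. (2019).

**Lemma 6.** *For every nonempty $V\subseteq\mathcal B$, one can construct in polynomial time a $K_h$-minor-free graph $H(V)$ on $V$ with the following property. For every zone, each base of $V$ other than the zone's first one in $V$ has a neighbor that the zone ranks earlier. In particular, the intersection of a ball with $V$ is empty or connected in $H(V)$. Moreover, the balls have at most $(|V|+1)^h$ distinct intersections with $V$.*

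*Proof.* Assign each vertex of the network to its first base in $V$. Each base of $V$ is assigned to itself. If $w$ lies on a shortest path from $b$ to $w'$, then by the triangle inequality every base that precedes $b$ at $w$ also precedes $b$ at $w'$. Hence the vertices assigned to $b$ form a connected set. Contracting these sets gives a minor $H(V)$ of the network.

Suppose that $b\in V$ is not the first base of zone $i$ in $V$. A shortest path from $b$ to $i$ then leaves the set of $b$. The first vertex outside it is assigned to a neighbor of $b$, which precedes $b$ at that vertex and therefore at $i$.

If the balls shattered a set $W$ of $h$ bases, every pair in $W$ would be an edge of $H(W)$, which is impossible. The last claim now follows from the Sauer–Shelah lemma (compare Bousquet and Thomassé, 2015). ∎

## 3 Combining Two Allocations

When allocations form a convex set and benefits are linear, two allocations can simply be averaged. We show that on a road network an approximate average exists with respect to any fixed number of aggregate quantities. We allow an allocation to span several periods.

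**Definition 7 (Plans and scores).** An *$N$-plan* is a sequence $u=(u(1),\dots,u(N))$ of capped configurations. Its *profile* at base $b$ is $u_b\in\{0,\dots,\zeta\}^N$. The base is *used* if $u_b\ne0$, and *full* if $u_b=(\zeta,\dots,\zeta)$. A *score of width $\kappa$* is a function
$$\Phi(u)=\sum_{b\in\mathcal B}c_b(u_b)+\sum_{i=1}^n\pi_i(u),$$
where each $c_b$ takes values in $[0,\kappa]$ and each $\pi_i(u)$ is a nonincreasing function of $\tau_i(u(1)),\dots,\tau_i(u(N))$.

The size $|u(e)|$, the number of arrivals $|(u(e+1)-u(e))^+|$ and the number of used bases are scores of width $\zeta$. The negated total benefit $-\sum_i\tau_i(u(e))$ has width $0$. So does the number of zones whose benefit, averaged over the periods with given weights, is below their share. These are the only scores we use, and all their terms can be evaluated in polynomial time.

### 3.1 Proportional cuts

A *cut* of a graph on $V$ is a partition $V=A\cup S\cup A'$ with no edge between $A$ and $A'$, together with a vector $\theta\in[0,1]^V$ that equals $0$ on $A$ and $1$ on $A'$. The case $\delta=\frac12$ of the next lemma is a version of the separator theorem for several signed weights of Djidjev and Gilbert (1999).

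**Lemma 8.** *For every $J$ there is a constant $C_0\ge1$ with the following property. Let $H$ be a $K_h$-minor-free graph on a set $V$ of $\nu$ vertices, let $\Delta^1,\dots,\Delta^J\in\mathbb R^V$, and let $\delta\in\{\frac12,\frac14,\dots\}$ satisfy $\delta\nu\ge1$. Then there is a cut with*
$$|S|\le C_0\sqrt{\delta\nu},\qquad\sum_b\theta_b=\delta\nu,\qquad\sum_b\theta_b\Delta^a_b=\delta\sum_b\Delta^a_b\quad(a=1,\dots,J).$$
*For $\delta=\frac12$ and rational data, it can be found in polynomial time.*

*Proof.* **Part 1.** We first find, for any $L$ weight vectors, a cut that halves each total weight and has $|S|\le6cL\sqrt\nu$. We maintain $\theta$, a set $S$, and a partition of $V\setminus S$ into mutually nonadjacent pieces on each of which $\theta$ is constant. Initially $S=\emptyset$, the only piece is $V$, and $\theta\equiv\frac12$.

In each round, split every piece with a fractional value by (S1), and move the separators into $S$ with their current values. Treat the values of the new pieces as variables in $[0,1]$, subject to the $L$ equations that preserve the weighted sums. Move to a vertex of this polytope. At most $L$ pieces remain fractional.

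After $t$ rounds, each fractional piece has at most $(2/3)^t\nu$ vertices. The process therefore ends after $O(\log(2\nu))$ rounds, with
$$|S|\le cL\sqrt\nu\sum_{t\ge0}(2/3)^{t/2}\le6cL\sqrt\nu .$$
The pieces of value $0$ form $A$, and those of value $1$ form $A'$. Adding the all-ones vector $\Delta^0$ to the weights settles the case $\delta=\frac12$.

**Part 2.** Suppose that $(A,S,A',\theta)$ is a cut as required for $\delta$, and put $\mu=\delta\nu\ge1$. The set $W=S\cup A'$ has at most $(1+C_0)\mu$ vertices. Apply Part 1 to $H[W]$, with the weights $(\theta_b\Delta^a_b)_{b\in W}$ for $a=0,\dots,J$ and the indicator vector of $S$. Call the result $(A_1,S_1,A_1',\theta^1)$. The partition
$$A\cup A_1,\qquad S_1\cup(S\cap A_1'),\qquad A'\cap A_1',$$
with the values $\theta_b\theta^1_b$ on $W$ and $0$ elsewhere, is a cut of $H$ that satisfies the equations for $\delta/2$. Since $|S\cap A_1'|\le\theta^1(S)=|S|/2$, its middle set has at most
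$$\tfrac12C_0\sqrt\mu+6c(J+2)\sqrt{(1+C_0)\mu}$$
vertices. This is at most $C_0\sqrt{\mu/2}$ if $C_0$ is large enough in terms of $c$ and $J$. The lemma follows by induction. ∎

**Theorem 9.** *Let $u,u'$ be $N$-plans whose profiles differ at $\nu$ bases, and let $\Phi_1,\dots,\Phi_J$ be scores of widths $\kappa_1,\dots,\kappa_J$. Let $\delta$ and $C_0$ be as in Lemma 8, and put $\sigma=C_0\sqrt{\delta\nu}$. There is an $N$-plan $z$ such that:*

1. *$z$ differs from $u$ at no more than $\delta\nu+\sigma$ bases, and from $u'$ at no more than $(1-\delta)\nu+\sigma$ bases.*
2. *$\Phi_a(z)\le(1-\delta)\Phi_a(u)+\delta\Phi_a(u')+\kappa_a\sigma$ for every $a$.*
3. *Each zone is at least as well off in every period of $z$ as in $u$, or at least as well off in every period of $z$ as in $u'$.*

*For $\delta=\frac12$, the plan can be found in polynomial time.*

*Proof.* Let $V$ be the set of bases where the plans differ, and let $v(i)$ be the first base of zone $i$ in $V$. For each score, define a weight vector on $V$ by
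$$\Delta_b=c_b(u'_b)-c_b(u_b)+\sum_{i:\,v(i)=b}\big(\pi_i(u')-\pi_i(u)\big).$$
Its entries sum to $\Phi(u')-\Phi(u)$. Apply Lemma 8 to $H(V)$ and these vectors. Let $z$ agree with $u'$ on $A'$, be full on $S$, and agree with $u$ elsewhere. Statement 1 holds because $|A'|\le\delta\nu$ and $|A|\le(1-\delta)\nu$.

Consider a zone with $v(i)\notin A'$, and let $b$ be its first base in the nonempty set $S\cup A'$. If $b$ were in $A'$, Lemma 6 would give it an earlier neighbor. That neighbor would lie in $A$, which is impossible. Thus $b\in S$. A ball of zone $i$ that contains $b$ holds at least $\zeta$ ambulances in every period of $z$. On a ball of zone $i$ that does not contain $b$, the plans $z$ and $u$ agree. Hence the zone is at least as well off in $z$ as in $u$. By symmetry, if $v(i)\notin A$, it is at least as well off in $z$ as in $u'$. This proves Statement 3, and it shows that
$$\pi_i(z)\le(1-\theta_{v(i)})\,\pi_i(u)+\theta_{v(i)}\,\pi_i(u')$$
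for every zone. For $b\in V$ we likewise have $c_b(z_b)\le(1-\theta_b)c_b(u_b)+\theta_bc_b(u'_b)$, with an additional term $\kappa$ if $b\in S$. Summing gives $\Phi(z)\le\Phi(u)+\sum_b\theta_b\Delta_b+\kappa|S|$, which implies Statement 2. ∎

### 3.2 Local search with several budgets

When $\delta\nu$ is a large constant, Theorem 9 gives a bounded change of $u$ that moves all scores towards $u'$ at once. This lets us carry the local search method of Mustafa and Ray (2010) and Chaplick et al. (2018) over to any fixed number of budgets.

**Theorem 10.** *Fix $N$, $J$, $\kappa$ and $\eta\in(0,1)$. We are given $J$ scores of width at most $\kappa$, budgets $\beta_1,\dots,\beta_J$, an integer $s\ge1$, and a common denominator $Q$ of all score values and budgets. A polynomial-time algorithm does one of the following.*

1. *It correctly reports that no $N$-plan using at most $s$ bases satisfies $\Phi_a\le\beta_a$ for all $a$.*
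2. *It returns an $N$-plan $u$ with $\Phi_a(u)\le\beta_a+\eta s$ for all $a$, and with $\Phi_a(u)\le\beta_a$ for every score of width $0$.*

*Proof.* Multiply each score of width $0$, and its budget, by $Qs$. Its width remains $0$, and any violation of its budget is now at least $s$. Put $\lambda=\eta/5$ and
$$\Psi(u)=\lambda\,|\{b:u_b\ne0\}|+\sum_a\big(\Phi_a(u)-\beta_a\big)^+ .$$
It suffices to find a plan with $\Psi(u)\le5\lambda s$. Let $C_0$ be the constant for $J+1$ scores, and choose an integer $K\ge1$ such that $(1+J\kappa)C_0\sqrt\mu\le\lambda\mu/4$ for all $\mu\ge K$.

Start from the zero plan. While $\Psi(u)>5\lambda s$, examine all plans that differ from $u$ at no more than $3K$ bases, and move to one whose value is at most $\big(1-\frac1{2|\mathcal B|}\big)\Psi(u)$. If there is none, report outcome 1. Both the number of iterations and the time per iteration are polynomial.

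Suppose that a plan $u^\star$ uses at most $s$ bases and satisfies all budgets, so that $\Psi(u^\star)\le\lambda s$. We show that a move exists whenever $\Psi(u)>5\lambda s$. Let $u$ and $u^\star$ differ at $\nu$ bases. Then $\lambda\nu\le\Psi(u)+\lambda s$.

If $\nu<2K$, we can move to $u^\star$. Otherwise, choose $\delta\in\{\frac12,\frac14,\dots\}$ with $K\le\delta\nu<2K$. Apply Theorem 9 to $u$ and $u^\star$, with the number of used bases as an additional score. The resulting plan $z$ differs from $u$ at no more than $3K$ bases. Since the positive part is nondecreasing, convex and $1$-Lipschitz,
$$\Psi(z)\le(1-\delta)\Psi(u)+\delta\lambda s+\tfrac14\delta\lambda\nu\le\Psi(u)-\delta\Big(\tfrac34\Psi(u)-\tfrac54\lambda s\Big)\le\Big(1-\frac\delta2\Big)\Psi(u).$$
As $\delta\ge1/|\mathcal B|$, we can move to $z$. ∎

## 4 Transition Constraints

A *step* adds or removes one ambulance. We show that a small reserve connects all efficient configurations by short sequences of steps. Unlike the bound of Rautenbach and Redl (2020) for dominating sets, the reserve does not depend on the size of the network, and the two configurations may cover different zones.

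**Theorem 11.** *Let $x,x'$ be efficient configurations of size at most $m$. One can find in polynomial time a sequence of $O(m)$ steps from $x$ to $x'$ in which every configuration is efficient, has size at most $m+O(\sqrt m)$, and gives each zone $i$ a benefit of at least $\min\{\tau_i(x),\tau_i(x')\}$.*

*Proof.* At a cost of at most $2m$ steps, we may assume that $x$ and $x'$ are capped. We use Theorem 9 with $N=1$, $\delta=\frac12$ and two scores, the size and the negated total benefit. The latter has width $0$, so the combination of two efficient configurations is efficient.

Put $\nu_0=2m$ and $\nu_{t+1}=\nu_t/2+C_0\sqrt{\nu_t}$. Let $t^\star$ be the first index with $\nu_{t^\star}\le16C_0^2$. For $t<t^\star$ we have $\nu_{t+1}\le\frac34\nu_t$.

Start with the sequence $x,x'$. In each round $t=0,\dots,t^\star-1$, insert the combination between every two consecutive configurations that differ at two or more bases. After round $t$, consecutive configurations differ at no more than $\nu_{t+1}$ bases. The largest size grows by at most $\zeta C_0\sqrt{\nu_t}$ in that round, hence by $O(\sqrt m)$ in total. The bound on each zone's benefit is preserved by Statement 3.

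Finally, join each consecutive pair by making all additions first and all removals afterwards. Each configuration on the way is coordinatewise at least one member of the pair, and the size grows by at most $\zeta\nu_{t^\star}=O(1)$. The number of steps is at most
$$\zeta\,2^{t^\star}\nu_{t^\star}=2\zeta m\prod_{t<t^\star}\Big(1+\frac{2C_0}{\sqrt{\nu_t}}\Big)=O(m),$$
because the terms $2C_0/\sqrt{\nu_t}$ increase geometrically and are at most $\frac12$. ∎

Holding each configuration of a lottery for a long time, in proportion to its probability, now approaches its vector of average benefits as closely as we like with one step per night. The reserve is on duty only in transit. Given this reserve, the transition constraints cost nothing in the long run under *any* continuous unfairness function. The next example shows that its order is optimal.

**Example 12.** Take a $2\ell\times2\ell$ grid of two-way roads of length $2$, with a base and a zone at every grid point. Place $M=4\ell^2+1$ zones at the midpoint of each road. All zones are threshold zones with $R=d=1$. Let $F$ be $M$ times the number of roads, so that a configuration is efficient exactly when its occupied bases form a vertex cover of the grid. With $m=r=2\ell^2$, alternating between the two color classes of the grid gives every zone at least $\frac12$.

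Now allow $m+s$ ambulances and suppose that $r<m-4s^2$, which implies $s<\ell$. Partition the grid into $\ell^2$ blocks of size $2\times2$. In an efficient configuration each block holds at least two ambulances. Thus all but at most $s$ blocks are *pure*, meaning that exactly their two points of one color are occupied.

Adjacent pure blocks have the same color, since otherwise a road between them is uncovered. Some row and some column of blocks are entirely pure, so all entirely pure rows and columns share one color. All but at most $s^2$ blocks are therefore pure of this color. Changing this color overnight takes at least $2(\ell^2-2s^2)>r$ arrivals, so it never changes.

On each day, at most $2s^2$ of the $m$ points of the other color are occupied. Whatever the horizon, some zone has average benefit at most $2s^2/m$.

## 5 The Time Horizon

Drawing $N$ configurations from a lottery reproduces all average benefits up to an error of order $\sqrt{\log n/N}$. We show that a small stationary reserve removes the dependence on $n$. The proof adapts the halving-and-repair argument of quasi-uniform sampling (Varadarajan, 2010; Chan et al., 2012) to samples of whole configurations.

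**Theorem 13.** *Let a lottery have average benefits $y$, let $N$ be a power of two, and let $\gamma\in(0,1)$. There are configurations $x^1,\dots,x^N$ in the support of the lottery, and a configuration $w$ with $|w|\le\gamma m$, such that for every zone*
$$\frac1N\sum_{e=1}^N\tau_i(x^e+w)\ge y_i-O\bigg(\sqrt{\frac{\log(2N/\gamma)}N}\bigg).$$

*Proof.* Draw $x^1,x^2,\dots$ independently from the lottery. For a clause, let $f_M$ be the fraction of $x^1,\dots,x^M$ that satisfy it. For $M=N,2N,4N,\dots$, define $k_M$ and $t_M>0$ by
$$k_M=\big\lceil(8c\zeta M^2/\gamma)^2\big\rceil,\qquad\exp(-2Mt_M^2)=\frac{\gamma}{8\zeta^2M^2(k_M+1)^h}.$$
Then $t_M=O\big(\sqrt{\log(2M/\gamma)/M}\big)$, and so $\sum_Mt_M=O\big(\sqrt{\log(2N/\gamma)/N}\big)$. Say that a clause *slips at $M$* if $f_M<f_{2M}-t_M$.

Fix $M$ and condition on the multiset $\{x^1,\dots,x^{2M}\}$. The first $M$ draws are a uniformly random half of it. By Hoeffding's (1963) inequality for sampling without replacement, a given clause slips with probability at most $\exp(-2Mt_M^2)$.

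Let $V$ be the set of bases occupied in these $2M$ configurations, so that $|V|\le2Mm$. By (S2), there is a set $S$ of at most $\gamma m/(4\zeta M)$ bases whose removal from $H(V)$ leaves components of at most $k_M$ vertices.

The *type* of a clause is its demand together with the intersection of its ball with $V$. Whether a clause slips at $M$ depends only on its type, and a clause with empty intersection does not slip. By Lemma 6, a nonempty intersection that avoids $S$ lies in one component, and each component contains at most $(k_M+1)^h$ such intersections. There are thus at most $2Mm\zeta(k_M+1)^h$ of these types. In expectation, at most $\gamma m/(4\zeta M)$ of them slip.

Mark the bases of $S$, and one base from the intersection of each slipping type that avoids $S$. The ball of every clause that slips at $M$ now contains a marked base. Over all $M$, the expected number of marked bases is at most $\sum_M\gamma m/(2\zeta M)\le\gamma m/\zeta$.

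Almost surely, for every clause, $f_M$ converges to the probability that the lottery satisfies it. Fix an outcome with this property and with at most $\gamma m/\zeta$ marked bases. Let $w$ place $\zeta$ ambulances at each marked base. A clause that ever slips is satisfied by $w$ alone. For any other clause, $f_N\ge\lim f_M-\sum_Mt_M$. Taking the weighted sum over the clauses of a zone completes the proof. ∎

The reserve cannot be dropped. The following example uses the tree construction of Pach et al. (2009) for indecomposable coverings.

**Example 14.** Take a complete $k$-ary tree of depth $D$, with arcs of length $1$ from parents to children. Every node except the root is a base, and every leaf carries a zone. For each internal node, add a vertex with $k^D+1$ zones, reached from each child of that node by an arc of length $D$. Add all reverse arcs, with length $D+1$. This network is planar. All zones are threshold zones with $R=D$ and $d=1$.

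Let $m=r$ be the number of internal nodes, and let $F=m(k^D+1)$. A configuration is efficient exactly when it occupies a child of every internal node. Choosing these children independently and uniformly covers each leaf zone with probability $1-(1-1/k)^D$, which is close to $1$ for large $D$.

With $m$ ambulances and fewer than $k$ days, however, every internal node has a child that is never occupied. Following such children from the root leads to a zone that is never covered.

## 6 Ambulance Location and Relocation

We distinguish two cases, according to whether the horizon is long enough to relocate the whole fleet many times. In this section, constants may also depend on $\varepsilon$ and on the number $J$ of requirements, both of which are fixed.

### 6.1 Long horizons

**Theorem 15.** *There are a constant $C_1$ and a polynomial-time algorithm that, given $J$ requirements, does one of the following.*

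1. *It correctly reports that no lottery meets all of them.*
2. *It returns an infinite periodic schedule that is feasible with $(1+4\varepsilon)m+C_1$ ambulances and $\varepsilon$-meets all of them over every window of at least $C_1m/r$ consecutive days.*

*Proof.* Put $\delta=\varepsilon^2/(4\zeta)$. For each requirement, put $\tilde p_i=\min\{1,\hat p_i+\delta\}$.

**Part 1.** Suppose that a lottery meets the requirements. We construct a plan with a bounded number of periods that meets them with the shares $\tilde p_i$.

Draw $x$ and $x'$ independently from the lottery. Choose uniformly $\lceil\varepsilon m/\zeta\rceil$ of the bases occupied by $x'$, or all of them if there are fewer. Add $\zeta$ ambulances to $x$ at each chosen base. This defines a new lottery, over efficient configurations of size at most $(1+\varepsilon)m+\zeta$.

No average benefit decreases. Each base occupied by $x'$ is chosen with probability at least $\varepsilon/\zeta$. Hence a threshold zone with average benefit $y$ now has at least $y+(\varepsilon/\zeta)\,y(1-y)$. This expression is increasing on $[0,1]$, and it is at least $y+2\delta$ on $[\varepsilon,1-\varepsilon]$. Since also $2\delta\le\varepsilon$, every zone that met a share $p_i<1$ now has at least $\hat p_i+2\delta$. A zone that met the share $1$ has benefit $1$ in every configuration of the support.

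Apply Theorem 13 to the new lottery, with $\gamma=\varepsilon/2$ and a constant $N$ for which the loss is at most $\delta$. After capping, we obtain an $N$-plan with three properties:

- Every configuration has size at most $(1+2\varepsilon)m+2\zeta$.
- Every configuration is efficient.
- For each requirement, at most $q$ zones have mean benefit below $\tilde p_i$.

**Part 2.** These properties are $2N+J$ budgets on scores, and those in the last two items have width $0$. The plan uses at most $s=4\zeta Nm$ bases. The algorithm applies Theorem 10 with $\eta=\varepsilon/(4\zeta N)$. By Part 1, a report of infeasibility shows that no lottery meets the requirements. Otherwise we obtain a plan $u$ with the last two properties, and with sizes at most $(1+3\varepsilon)m+2\zeta$.

**Part 3.** Visit $u(1),\dots,u(N)$ cyclically. Pass from each configuration to the next by Theorem 11, making up to $r$ steps per night. Each passage takes at most $\Lambda=O(m/r)$ days, and needs $O(\sqrt m)\le\varepsilon m+O(1/\varepsilon)$ further ambulances. Hold each $u(e)$ for $\lceil2\Lambda/\delta\rceil$ days. The schedule is feasible with the stated fleet, and its period is $P=O(N\Lambda/\delta)$.

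Consider a window of at least $2P/\delta$ days. Complete periods fill all but at most a fraction $\delta/2$ of it, and passages take at most a fraction $\delta/2$ of each period. Hence at least a fraction $1-\delta$ of its days is divided equally among $u(1),\dots,u(N)$.

Take a zone whose mean benefit in $u$ is at least $\tilde p_i$. If $\tilde p_i<1$, its average over the window is at least $\tilde p_i-\delta=\hat p_i$. If $\tilde p_i=1$, it has benefit $1$ in every $u(e)$, and by Theorem 11 also during every passage. ∎

### 6.2 Short horizons

Over a short horizon the transition constraints do limit what can be achieved, so we keep them as budgets.

**Theorem 16.** *There is a polynomial-time algorithm that, given $J$ requirements and a horizon $T\le C_1m/r$, does one of the following.*

1. *It correctly reports that no $T$-day schedule feasible with $m$ ambulances meets all of them.*
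2. *It returns a $T$-day schedule that is feasible with $(1+4\varepsilon)m$ ambulances and meets all of them.*

*Proof.* Put $\ell=\lceil\varepsilon m/r\rceil$, so that $r(\ell-1)\le\varepsilon m$. Divide the horizon into $N\le C_1/\varepsilon+1$ epochs of $\ell$ days, the last one possibly shorter.

Suppose that a suitable schedule exists. Let $u^\star(e)$ be the capped coordinatewise maximum of its configurations in epoch $e$. An epoch contains at most $\ell-1$ nights, and every day of epoch $e+1$ is within $\ell$ nights of the last day of epoch $e$. Therefore
$$|u^\star(e)|\le(1+\varepsilon)m,\qquad\big|(u^\star(e+1)-u^\star(e))^+\big|\le r\ell .$$
Each $u^\star(e)$ is efficient, and $u^\star$ meets the requirements when the epochs are weighted by their lengths. It uses at most $s=2Nm$ bases.

Apply Theorem 10 to these budgets with $\eta=\varepsilon/(2N^2)$. Unless it reports infeasibility, we obtain a plan $u$ of efficient configurations that meets the requirements and satisfies
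$$|u(e)|\le(1+2\varepsilon)m,\qquad\big|(u(e+1)-u(e))^+\big|\le r\ell+\varepsilon m/N .$$

For $e<N$, split $(u(e+1)-u(e))^+$ into $\ell$ batches $a_{e,1},\dots,a_{e,\ell}$ of size at most $r$ and a remainder $w_e$ of size at most $\varepsilon m/N$. For $e=N$, let all these vectors be zero. On day $j$ of epoch $e$, use the configuration
$$u(e)+\sum_{j'<j}a_{e,j'}+\sum_{e'\ge e}w_{e'} .$$
It is coordinatewise at least $u(e)$, so efficiency and the requirements are preserved. Its size is at most $(1+4\varepsilon)m$. The arrivals in the following night are coordinatewise at most $a_{e,j}$. This also holds when $j=\ell$, because $u(e+1)\le u(e)+\sum_{j'\le\ell}a_{e,j'}+w_e$. ∎

### 6.3 The final algorithm

**Theorem 17.** *For fixed $h$, $\zeta$, $J$ and $\varepsilon$, there are a constant $C$ and a deterministic polynomial-time algorithm with the following guarantee. Its input is a road network with benefit functions, numbers $m$, $r$, $F$ and $T$, and $J$ requirements. It does one of the following.*

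1. *It correctly reports that no $T$-day schedule feasible with $m$ ambulances meets all the requirements.*
2. *It returns a $T$-day schedule that $\varepsilon$-meets all the requirements and is feasible, for the same $r$ and $F$, with $(1+\varepsilon)m+C$ ambulances.*

*The horizon may be given in binary, and a long schedule is described by one period.*

*Proof.* Use the two preceding theorems with $\varepsilon/4$ in place of $\varepsilon$, which can only increase $\hat p_i$. If $T\le C_1m/r$, apply Theorem 16. Otherwise, apply Theorem 15 and keep the first $T$ days. A report of infeasibility is correct because every feasible schedule defines a lottery. ∎

We record three consequences. The second one applies at once to all fairness criteria that are monotone and symmetric in the zones.

**Corollary 18.** *Fix $\varepsilon$, and suppose that some $T$-day schedule is feasible with $m$ ambulances. The following can be computed in polynomial time.*

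1. *If all zones are threshold zones, let $p^\star$ be the optimal value of $\min_iy_i$. We can compute a schedule, feasible with $(1+\varepsilon)m+C$ ambulances, with $\min_iy_i\ge p^\star-\varepsilon$. If $p^\star\in[\varepsilon,1-\varepsilon]\cup\{1\}$, it has $\min_iy_i\ge p^\star$.*
2. *We can compute a list of schedules, feasible with $(1+\varepsilon)m+C$ ambulances, with the following property. For every schedule feasible with $m$ ambulances, some member of the list has a sorted vector of average benefits that is smaller by at most $2\varepsilon$ in each coordinate.*
3. *If $m$ and $rT/m$ exceed a constant, and given shares $p$ are attained by a lottery, we can compute a schedule with $y_i\ge p_i-\varepsilon$ for all $i$ that is feasible with only $m$ ambulances for the floor $F-\varepsilon n$.*

*Proof.* **Part 1.** Run a binary search over common shares $p\in\{0,\frac1T,\dots,1\}$, with $q=0$. No value $p\le p^\star$ is rejected, so the search ends with a schedule for some $p\ge p^\star$. The claim follows because $\hat p$ is nondecreasing in $p$.

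**Part 2.** Use the common shares $j\varepsilon$ for $j=1,\dots,\lfloor1/\varepsilon\rfloor$, and try all values $q_j\in\{0,\dots,n\}$. For a given feasible schedule, consider the trial in which $q_j$ is its number of zones below $j\varepsilon$. The output has at most $q_j$ zones below $(j-1)\varepsilon$ for every $j$, which implies the claim.

**Part 3.** Put $\gamma=\varepsilon^2/(8\zeta)$. Draw a configuration from the lottery and withdraw a uniformly random set of $\lceil\gamma m\rceil\le2\gamma m$ of the $m$ ambulances, counting idle ones. A satisfied clause has at most $\zeta$ witnessing ambulances, so each zone loses at most $2\zeta\gamma=\varepsilon^2/4$ in expectation. By Markov's inequality, the total loss exceeds $\varepsilon n$ with probability at most $\varepsilon/4$. Conditioning on the opposite event gives a lottery for the floor $F-\varepsilon n$ and the fleet $m'=m-\lceil\gamma m\rceil$, with average benefits at least $(p_i-\varepsilon/2)^+$. Apply Theorem 15 with accuracy $\gamma/4$ and relocation limit $\min\{r,m'\}$. The resulting fleet is at most $(1-\gamma^2)m+C_1$, which is at most $m$ for large $m$. ∎

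**Remark 19 (The range objective).** Lodi et al. (2021) take $F=fn$ and minimize $\max_iy_i-\min_iy_i$. Every feasible schedule has $\max_iy_i\ge f$. For $p^\star\in[\varepsilon,1-\varepsilon]\cup\{1\}$, the range in Corollary 18(1) therefore exceeds their optimum by at most $1-f$. It is at most their optimum if an optimal schedule covers some zone every day, as do all the solutions they tabulate. Upper bounds on individual benefits cannot be transferred from lotteries to bounded horizons, whatever the fleet. Indeed, take $D=T$ and $k$ large in Example 14. The lottery gives each leaf zone at most $T/k$. Yet following, at depth $t$, a child occupied on day $t$ leads to a zone that is covered every day.

**Remark 20 (Limits of the guarantee).**

1. *The fleet.* For $T=1$ and $F=n$, the problem contains Dominating Set. This problem is NP-hard on planar graphs (Garey and Johnson, 1979), and NP-hard to approximate within any constant on general graphs (Dinur and Steurer, 2014). Unless P = NP, both the larger fleet and some assumption on the network are needed.
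2. *The horizon.* Take $2m$ distant zones with one base each, and $F=m$. A lottery gives each zone $\frac12$. Covering every zone even once with $m'$ ambulances requires $m'+r(T-1)\ge2m$. The order $m/r$ in Theorem 15 is thus optimal.
3. *Very small shares.* Join $L$ copies of a planar Dominating Set instance with budget $k$ by long roads. Put $m=r=1$, $F=0$, $T=Lk$ and $p_i=1/T$. These shares can be met if a dominating set of size $k$ exists. Conversely, a schedule that meets them with at most $L$ ambulances visits fewer than $L(k+1)$ bases, and so yields such a set. Unless P = NP, Theorem 17 cannot meet all shares exactly.

## 7 Conclusion

On a minor-free road network, a small reserve of ambulances removes the main obstacles to fairness over time. A reserve of order $\sqrt m$ makes the transition constraints harmless in the long run. A reserve of order $\varepsilon m$ also makes the necessary horizon independent of the size of the region, and allows a fair schedule to be computed in polynomial time. The degree of the polynomial grows with $1/\varepsilon$ and $\zeta$, so the scheme is not a practical replacement for exact methods. We do not know whether it extends to unbounded demands, or to travel times that change from day to day.
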